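# The Critical Contrast Threshold for Neuromorphic Sampling of Separated Sparse Signals with Strictly Totally Positive Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neuromorphic encoder records an event whenever its input has moved by a contrast threshold $C$. The existing reconstruction guarantee for signals with a finite rate of innovation adapts the kernel to the number of pulses and the threshold to the unknown signal. We ask how large a *fixed* threshold can be. It must encode without loss, from every initial state, all signals with finitely many knots that are at least $\Delta$ apart and have amplitudes of modulus at least $A$. For strictly totally positive kernels, such as the Gaussian, the answer is governed by the peak-to-peak response $R$ to one periodic test pattern. For nonuniform splines of any degree that are constant beyond their outer knots, the critical threshold lies between $AR/4$ and $AR/3$. For Dirac streams and even kernels, it lies between $AR/3$ and $AR/2$. The lower values are asymptotically exact as $\Delta\to0$, for every strictly totally positive kernel. The main tool is a sharp lower bound on the variation of the filtered signal. We obtain the corresponding law for banks of encoders with staggered levels. Finally, consider a Gaussian kernel, step signals or Dirac streams with bounded amplitudes, and a threshold strictly below the lower value. In this case reconstruction is Lipschitz stable under small bounded noise, uniformly in the number of knots, which may be infinite.

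## I. Introduction

Neuromorphic, or send-on-delta, sampling replaces the clock of a conventional converter with a comparator. The sensor reports the instants at which its input has risen or fallen by a fixed amount, and is otherwise silent. This is the operating principle of an event-camera pixel [2]. Its design parameter is a contrast threshold, so a sampling theorem for such a sensor should specify that threshold, as Shannon's theorem specifies a rate.

The difficulty is that the input decides how many measurements are taken. Overlapping pulses can add up to an almost flat waveform, which has many degrees of freedom and triggers almost no events.

### A. One Threshold for a Whole Class

We consider signals with a finite rate of innovation (FRI) [3] that satisfy

$$
\mathrm D^{n+1}x=\sum_{k=1}^{K}a_k\,\delta(t-\tau_k),\qquad \tau_1<\dots<\tau_K. \tag{1}
$$

The degree $n=-1$ gives Dirac streams, $n=0$ gives piecewise-constant signals, and $n\ge1$ gives nonuniform splines. The encoder receives $f=g*x$, where $g$ is the sampling kernel. A known pulse shape can be absorbed into $g$.

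Kamath and Seelamantula [1] introduced neuromorphic sampling for these signals and showed how to reconstruct $x$ from $2K+1$ events. Their kernel depends on $K$ and on the duration of the signal. Their condition $C<(f_{\max}-f_{\min})/(2K+1)$ involves the range of the signal being acquired. For signals of bounded range, it forces $C\to0$ as the record grows.

We fix the kernel and the threshold in advance, leave $K$ unknown and unbounded, and assume that

$$
|a_k|\ge A,\qquad \tau_{k+1}-\tau_k\ge\Delta. \tag{2}
$$

The signs are arbitrary, and $\Delta$ may be far smaller than the width of the kernel. The problem is to find the largest threshold for which the events determine the signal.

### B. Related Literature

Threshold-based sampling has been analyzed through the density of the resulting sample set, for shift-invariant spaces in [4] and for bandlimited signals in [5]. For FRI signals, most results concern time-encoding machines that integrate the input or compare it with a reference waveform. Alexandru and Dragotti [6] recover pulses one at a time, while [7] and [8] use Fourier methods for periodic signals.

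Florescu [9] comes closest in signal model. That work allows an unknown number of overlapping pulses with a minimum amplitude and separation. It gives sufficient conditions for integrating encoders, with error bounds that are propagated from pulse to pulse. We know of no earlier necessary and sufficient conditions on a neuromorphic threshold that match over the class (2).

Several of our ingredients are classical. The link between send-on-delta event rates and the mean slope of the input appears in [10]. Identification of $K$ pulses from about $2K$ samples is a standard use of total positivity [11], [12]. Lemmas 3 and 4 adapt the perfect-spline comparison method of optimal recovery [13], [14]. Equispaced configurations are known to be extremal in Bernstein inequalities for uniform splines [15], in optimal quadrature [16], and in Gaussian polarization [17]. Zeros of infinite Gaussian sums on a lattice were counted in [18].

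### C. Contributions of this Paper

One experiment in [1] uses equally spaced unit impulses as an example with low amplitude variation. We prove that such patterns are extremal. For strictly totally positive kernels, the least variation per knot is produced by equally spaced knots with alternating amplitudes when $n\ge0$. For even kernels and $n=-1$, it is produced by the Dirac comb (Theorem 1).

Let $R_n(\Delta)$ be the peak-to-peak response to this pattern. Our main result, Theorem 2 in Section III, shows that the critical threshold $C_n^*$ satisfies

$$
\tfrac14AR_n\le C_n^*\le\tfrac13AR_n\quad(n\ge0),\qquad
\tfrac13AR_{-1}\le C_{-1}^*\le\tfrac12AR_{-1}\quad(g\text{ even}).
$$

The left-hand expressions are asymptotically exact as $\Delta\to0$. The threshold is required to work from every initial state of the encoder. For piecewise-constant signals, $R_0$ is the square-wave response used to rate optical systems [19]. A single bar target therefore determines the critical threshold to within a factor of $4/3$.

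Section IV treats staggered multichannel encoders. Section V proves stability, uniformly in $K$, for Gaussian kernels, bounded amplitudes and $n\in\{-1,0\}$. The results concern identifiability and conditioning; we do not give a fast decoder. Section II collects the required preliminaries.

## II. Mathematical Preliminaries

### A. Neuromorphic Sampling

**Definition 1 (Neuromorphic encoder).** Let $f$ be continuous with $f(-\infty)=0$. Fix a threshold $C>0$ and an initial reference $r_0\in(-C,C)$, known to the decoder. With $t_0=-\infty$, the events $(t_m,p_m)$ are given by

$$
t_m=\min\{t>t_{m-1}:|f(t)-r_{m-1}|=C\},\qquad r_m=f(t_m)=r_{m-1}+Cp_m .
$$

The points of $r_0+C\mathbb Z$ are called *levels*. An event occurs exactly when $f$ reaches a level other than the current reference. The staircase $r(t)$, equal to $r_m$ on $[t_m,t_{m+1})$, satisfies $|f-r|<C$.

A *stroke* is a maximal interval on which $f$ is monotone. We write $V(f)$ for the total variation of $f$.

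**Lemma 1 (Number of events).** *If $f$ has finite variation and $S$ strokes, its number $N$ of events satisfies*

$$
V(f)/C-2S<N\le V(f)/C+1 .
$$

*Proof.* Over a stroke of height $h$, the staircase moves by more than $h-2C$, and it moves by $C$ per event. Summing over strokes gives the lower bound. The upper bound holds because $f$ varies by at least $C$ between consecutive events. ∎

### B. Signal Classes and the Critical Threshold

A *signal of degree $n$* satisfies (1), vanishes to the left of $\tau_1$, and is constant to the right of $\tau_K$. Let $\mathcal X_n(A,\Delta)$ be the class of these signals that obey (2), with any finite $K\ge0$.

**Definition 2 (Critical threshold).** A threshold $C$ is *lossless* if, for every $r_0\in(-C,C)$, the map from $x$ to the events of $g*x$ is injective on $\mathcal X_n(A,\Delta)$. The *critical threshold* $C_n^*$ is the supremum of the lossless thresholds, or zero if there are none.

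Multiplying $x$, $C$ and $r_0$ by a common factor greater than one preserves both (2) and the events. Hence every $C<C_n^*$ is lossless, and no $C>C_n^*$ is.

The *test pattern* $y_n$ is defined as follows. For $n=-1$, it is the comb $\sum_{k\in\mathbb Z}\delta(t-k\Delta)$. For $n\ge0$, it is the $2\Delta$-periodic, zero-mean solution of

$$
\mathrm D^{n+1}y_n=\sum_{k\in\mathbb Z}(-1)^k\delta(t-k\Delta).
$$

Its response is

$$
R_n=R_n(\Delta)=\max\,(g*y_n)-\min\,(g*y_n).
$$

### C. Totally Positive Kernels

We call a continuous integrable kernel $g$ *admissible* if $\int g=1$ and it is strictly totally positive. The latter means that $\det[g(t_i-s_k)]>0$ for all strictly increasing finite sequences $(t_i)$ and $(s_k)$ of equal length. Examples include the Gaussian, $\operatorname{sech}$, $\operatorname{sech}^2$, and a Gaussian followed by a cascade of RC filters, each suitably normalized [21]. The reflected kernel $\check g(t)=g(-t)$ is also admissible.

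By the theorems of Schoenberg and Whitney [20], [21], an admissible kernel has Fourier transform

$$
\hat g(\omega)=e^{-\gamma\omega^2-\mathrm j\delta_0\omega}\prod_{i\ge1}\frac{e^{\mathrm j\delta_i\omega}}{1+\mathrm j\delta_i\omega},\qquad \gamma\ge0,\quad \delta_i\in\mathbb R,\quad\sum\delta_i^2<\infty,
$$

where $\gamma>0$ or infinitely many $\delta_i$ are nonzero. In particular, $g$ is smooth, all its derivatives decay exponentially, and $\hat g$ has no real zeros. The function

$$
\alpha(\omega)=-\omega\frac{\mathrm d}{\mathrm d\omega}\log|\hat g(\omega)|=2\gamma\omega^2+\sum_{i\ge1}\frac{\delta_i^2\omega^2}{1+\delta_i^2\omega^2}
$$

increases to infinity, and $\alpha(\lambda\omega)\le\lambda^2\alpha(\omega)$ for $\lambda\ge1$. Consequently,

$$
\lambda^{-\lambda^2\alpha(\omega)}\le\frac{|\hat g(\lambda\omega)|}{|\hat g(\omega)|}\le\lambda^{-\alpha(\omega)},\qquad\lambda\ge1,\ \omega>0. \tag{3}
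$$

Let $S^-$ denote the number of sign changes of a function, or of the weights of a finite sum of impulses. A function $F$ *alternates weakly* on $t_0<\dots<t_p$ if the numbers $(-1)^iF(t_i)$ are all nonnegative or all nonpositive. Let $S^+(F)$ be the supremum of such $p$. We use three facts.

- **(F1)** If $v\ne0$ is a finite sum of impulses or a bounded piecewise-continuous function, then $S^+(g*v)\le S^-(v)$ [11, Ch. 5].
- **(F2)** A continuous $F$ with $p$ zeros has $S^+(F)\ge p$. If equality holds, then $F$ changes sign at each of these zeros and has no others. This follows directly from the definition.
- **(F3)** For every $d$-dimensional subspace of $L^1(\mathbb R)$, some function $H$ with values $\pm1$ and at most $d$ sign changes is orthogonal to it. This is the Hobby–Rice theorem [22].

For $n\ge0$ and a finite set $Y$ with $|Y|\ge n$, let $\mathcal M(Y)$ be the space of measures on $Y$ that annihilate polynomials of degree less than $n$. Its dimension is $|Y|-n$. For $\mu\in\mathcal M(Y)$, the $n$-fold antiderivative $\mathrm D^{-n}\mu$ that vanishes near $-\infty$ has compact support. Put $u_\mu=g*\mathrm D^{-n}\mu$.

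Differentiating a nonzero compactly supported function adds at least one sign change. Hence (F1) gives

$$
S^+(u_\mu)\le S^-(\mu)-n\qquad(\mu\ne0). \tag{4}
$$

If $x$ has degree $n\ge0$ and $\mu=\mathrm D^{n+1}x$, then $(g*x)'=u_\mu$.

### D. Truncation of Periodic Signals

Let $y$ be a $P$-periodic Dirac stream or spline of degree $n$, with $\kappa$ knots per period that obey (2). Translate it so that $0$ is not a knot. For each positive integer $J$, we construct a compactly supported $x_J\in\mathcal X_n(A,\Delta)$ that equals $y$ on $[0,JP]$ and has $\kappa J+O(1)$ knots.

For $n=-1$, discard the impulses outside $[0,JP]$. For $n\ge0$, use additional knots at $-\Delta,\dots,-(n+2)\Delta$. The powers $(t+i\Delta)^n$, $1\le i\le n+2$, span the polynomials of degree at most $n$. They also satisfy a linear relation with no zero coefficient. We can therefore join the zero function to $y$ using amplitudes of modulus at least $A$. Treat the right end in the same way.

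The end pieces do not depend on $J$. Thus, for each $\eta>0$, there is an $L$ independent of $J$ with two properties. On $[L,JP-L]$, the function $g*x_J$ and its derivative are within $\eta$ of $g*y$ and its derivative. Outside this interval, the variation of $g*x_J$ is bounded in $J$.

**Lemma 2 (Number of strokes).** *If $x$ has $K\ge1$ knots, then $g*x$ has at most $K$ strokes for $n\ge0$, and at most $2K$ for $n=-1$. The response $g*y_n$ has exactly two strokes per period.*

*Proof.* For $n\ge0$, apply (4). For $n=-1$, the derivative of $g*x$ is a limit of difference quotients. Each is a combination of $2K$ translates of $g$, so the derivative has at most $2K-1$ sign changes.

The response to a truncation of $y_n$ to $J$ periods therefore has at most $2J+O(1)$ strokes. If $g*y_n$ had four or more strokes per period, there would be at least $4J-O(1)$. Finally, $g*y_n$ is not constant, because $\hat g$ has no zeros. ∎

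## III. Kernel-Based Neuromorphic Sampling at a Fixed Threshold

Throughout this section, $g$ is admissible. We first bound the variation of $g*x$ from below, which forces events to occur. We then construct signals that produce fewer events than they have parameters.

### A. Comparison Functions

Fix $n\ge0$. Let $\mathcal W$ be the set of functions $w$ with $w^{(n)}=\check g*H$ for some measurable $H$ satisfying $|H|\le1$. Integration by parts gives

$$
\int H\,u_\mu=(-1)^n\langle\mu,w\rangle,\qquad\text{and hence}\qquad|\langle\mu,w\rangle|\le\|u_\mu\|_1 \tag{5}
$$

for $\mu\in\mathcal M(Y)$. We seek a member of $\mathcal W$ that is large, with the correct sign, at every knot.

**Lemma 3 (Extremal function with prescribed zeros).** *For every finite set $Z$ with $|Z|\ge n$, there is a $W_Z\in\mathcal W$ that vanishes exactly on $Z$ and changes sign at each point of $Z$. If $t\notin Z$ and $w\in\mathcal W$ alternates weakly on $Z\cup\{t\}$, then $|w(t)|\le|W_Z(t)|$.*

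*Proof.* Let $m=|Z|$. By (F3), choose $H=\pm1$ with at most $m-n$ sign changes, orthogonal to $u_\mu$ for all $\mu\in\mathcal M(Z)$. By (5), an $n$-fold antiderivative of $\check g*H$ agrees on $Z$ with a polynomial of degree less than $n$. Subtract this polynomial to obtain $W_Z$.

The mean value theorem, (F1) and (F2) give

$$
m\le S^+(W_Z)\le S^+(W_Z^{(n)})+n\le S^-(H)+n\le m .
$$

The assertion about the zeros follows from (F2). Moreover, $H$ has exactly $m-n$ sign changes.

The space $\mathcal M(Z\cup\{t\})$ has dimension $m-n+1$. Choose a nonzero $\mu$ in it such that $u_\mu$ vanishes at the sign changes of $H$. By (4),

$$
m-n\le S^+(u_\mu)\le S^-(\mu)-n\le m-n .
$$

Thus $Hu_\mu$ has constant sign, and the $m+1$ weights of $\mu$ are nonzero and alternate. If $w$ alternates weakly on $Z\cup\{t\}$, there is no cancellation in $\langle\mu,w\rangle$. Hence

$$
|\mu(\{t\})\,w(t)|\le|\langle\mu,w\rangle|\le\|u_\mu\|_1=\Big|\int Hu_\mu\Big|=|\mu(\{t\})\,W_Z(t)|. \qquad∎
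$$

**Lemma 4 (Equispaced zeros are least favourable).** *Let $E\in\mathcal W$ vanish on $\zeta+h\mathbb Z$. Let $Z$ be a finite set of at least $n$ points that are at least $h$ apart. If $0<\beta<h$ and the interval $(t-\beta,\,t-\beta+h)$ contains no point of $Z$, then*

$$
|W_Z(t)|\ge|E(\zeta+\beta)|.
$$

*Proof.* Move the points of $Z$ to the left of $t$, in order of proximity, to $t-\beta,\ t-\beta-h,\dots$. Move those to the right of $t$ to $t-\beta+h,\ t-\beta+2h,\dots$. Every point stays fixed or moves towards $t$. Perform the motion linearly, in finitely many steps, with each displacement smaller than $h$. All intermediate sets are $h$-separated.

Consider one step, from $Z'$ to $Z''$. To the right of $t$, the points interlace:

$$
t<z_1''\le z_1'<z_2''\le z_2'<\cdots .
$$

The mirrored ordering holds on the left. Since $W_{Z''}$ changes sign exactly on $Z''$, it alternates weakly on $Z'\cup\{t\}$. Lemma 3 gives $|W_{Z''}(t)|\le|W_{Z'}(t)|$.

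The translate $E(\,\cdot-t+\beta+\zeta)$ vanishes on the final set, so it alternates weakly on that set together with $t$. One more application of Lemma 3 completes the proof. ∎

### B. The Least Variation of a Filtered Signal

Write $\mathrm{sq}_h(t)=\operatorname{sgn}\sin(\pi t/h)$. The function $E_\circ=\check g*\mathrm{sq}_{\Delta/2}$ changes sign under a shift by $\Delta/2$, so it has a zero $\zeta_\circ$. For even $g$ we take $\zeta_\circ=0$. Set $R^\circ=|E_\circ'(\zeta_\circ)|/2$.

**Theorem 1 (Sharp variation inequality).** *Let $g$ be admissible, and let $x$ be a signal of degree $n$ whose knots are at least $\Delta$ apart. Then*

$$
V(g*x)\ge R_n\sum_k|a_k|\quad(n\ge0),\qquad V(g*x)\ge2R^\circ\sum_k|a_k|\quad(n=-1).
$$

*If $g$ is even, then $R^\circ=R_{-1}$. The constant is best possible for $n\ge0$, and for $n=-1$ when $g$ is even.*

*Proof.* Assume $x\ne0$. First let $n\ge0$, and put $\mu=\mathrm D^{n+1}x$ and $E=2\check g*y_n$. Since $E^{(n)}=\check g*\mathrm{sq}_\Delta$, we have $E\in\mathcal W$. Also, $E(t+\Delta)=-E(t)$. The pattern $y_n$ is even or odd, so reflection gives $\|E\|_\infty=R_n$. Choose a zero $\zeta$ of $E$ and a $\beta\in(0,\Delta)$ with $|E(\zeta+\beta)|=R_n$. Define

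$$
Z=\{\tau_k+\Delta-\beta:\ a_ka_{k+1}<0\}.
$$

This set is $\Delta$-separated, and $|Z|=S^-(\mu)\ge n$ by (4). It misses each interval $(\tau_k-\beta,\tau_k-\beta+\Delta)$. Lemma 4 therefore gives $|W_Z(\tau_k)|\ge R_n$ for all $k$.

The function $W_Z$ changes sign between consecutive knots exactly when the amplitudes do. By (5),

$$
V(g*x)=\|u_\mu\|_1\ge\Big|\sum_ka_kW_Z(\tau_k)\Big|\ge R_n\sum_k|a_k|.
$$

For a Dirac stream, we use Lemmas 3 and 4 with $n=0$, $h=\Delta/2$ and $E=E_\circ$. Let $Z$ consist of all the knots, together with the midpoint of each consecutive pair whose amplitudes have the same sign. This set is $\Delta/2$-separated.

Lemma 4 gives $|W_Z(\tau_k+\beta)|\ge|E_\circ(\zeta_\circ+\beta)|$. Dividing by $\beta$ and letting $\beta\downarrow0$ yields $|W_Z'(\tau_k)|\ge2R^\circ$. The crossing directions of $W_Z$ alternate along $Z$, so the numbers $a_kW_Z'(\tau_k)$ have a common sign. Writing $W_Z=\check g*H$, we obtain

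$$
V(g*x)\ge\Big|\int H\,(g*x)'\Big|=\Big|\sum_ka_kW_Z'(\tau_k)\Big|\ge2R^\circ\sum_k|a_k|.
$$

If $g$ is even, then $p=g*y_{-1}$ is even and $\Delta$-periodic. By Lemma 2, it is monotone on $[0,\Delta/2]$. Hence $|E_\circ'(0)|=2|p(0)-p(\Delta/2)|=2R_{-1}$.

Finally, Lemma 2 shows that long truncations of the test patterns attain the stated constants in the limit. ∎

### C. Signals with Too Few Events

**Lemma 5 (Event deficit).** *Let $y$ be periodic as in Section II-D, with $\kappa$ knots per period. Let $T$ be a continuous function with the same period and $s$ strokes per period, each running between $\min T$ and $\max T=\min T+\rho$. Suppose that $\|g*y-T\|_\infty<\eta$. If an integer $\ell\ge0$ satisfies $\ell s<2\kappa$, and*

$$
2\eta<C,\qquad \ell C+2\eta<\rho<(\ell+2)C-2\eta, \tag{6}
$$

*then $C$ is not lossless.*

*Proof.* By (6), there is an open interval of choices of $r_0$ for which $\ell+1$ consecutive levels lie in $(\min T+\eta,\max T-\eta)$ and no other level lies in $[\min T-\eta,\max T+\eta]$. Let $f_J=g*x_J$ be the responses to the truncations of $y$. By Sard's theorem, we can choose $r_0$ so that, in addition, no level is zero or a critical value of any $f_J$.

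Choose $L$, independent of $J$, such that $|f_J-T|<\eta$ on $[L,JP-L]$. During each stroke of $T$ in this interval, $f_J$ crosses the $\ell+1$ selected levels and meets no others. After the first such stroke, the reference at each turning point of $T$ is therefore the highest or lowest selected level. Within a stroke, $f_J$ cannot reverse by $C$, because $2\eta<C$. Each subsequent stroke thus produces exactly $\ell$ events.

The variation outside this interval is bounded. Hence $x_J$ has $K=\kappa J+O(1)$ knots and produces $N\le\ell sJ+O(1)$ events.

Signals of degree $n$ with $K$ knots form a manifold of dimension $2K-\max(n,0)$, which exceeds $N$ for large $J$. The level crossings of $f_J$ are finite in number and transversal, and its limits at $\pm\infty$ are not levels. In a neighbourhood of $x_J$, the number and polarities of the events are therefore constant, and the $N$ event times are continuous.

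Slightly dilating the knots and enlarging the amplitudes makes (2) strict. The neighbourhood thus contains an open subset of the manifold that lies in $\mathcal X_n(A,\Delta)$. By invariance of domain, a continuous map from this subset to $\mathbb R^N$ cannot be injective. ∎

The test patterns will give upper bounds through Lemma 5. To obtain the exact constants as $\Delta\to0$, we modify them so that one oscillation in every $q$ disappears while the others barely grow.

For $q\ge2$, let $T_q$ be the Chebyshev polynomial of degree $q$. Put $\lambda_q=\cos^2(\pi/2q)$ and

$$
U(\theta)=\lambda_q^{-q}\,T_q(\lambda_q\cos\theta+\lambda_q-1)=\cos q\theta+\sum_{l=0}^{q-1}\gamma_l\cos l\theta .
$$

The argument of $T_q$ sweeps $[-1,\cos(\pi/q)]$ twice per period. Thus $U$ has $2q-2$ strokes per period, each running between $\pm\lambda_q^{-q}$. Note that $\lambda_q^{-q}\to1$ as $q\to\infty$.

**Lemma 6 (A pattern with a missing oscillation).** *Fix $n\ge-1$ and $q\ge2$. For small $\Delta$, there is a periodic $y$ of degree $n$ that obeys (2) with $A=1$ and satisfies*

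$$
(g*y)(t)=\mathrm{const}+\tfrac12R_n(\Delta)\,\big(U(\omega_1t+\phi)+o(1)\big)
$$

*uniformly in $t$ as $\Delta\to0$. Here $2\pi/\omega_1$ is its period and $\phi$ is a phase. It has $\kappa=2q$ knots per period if $n\ge0$, and $\kappa=q$ if $n=-1$.*

*Proof.* Put $\omega_1=2\pi/(\kappa\Delta)$, $\Omega=q\omega_1$ and $\Gamma(\omega)=\hat g(\omega)/(\mathrm j\omega)^{n+1}$. A signal of period $\kappa\Delta$ with knots $\theta_i/\omega_1$ and amplitudes $a_i$ has response

$$
g*y=\mathrm{const}+\frac2\Delta\operatorname{Re}\sum_{l\ge1}c_l\,\Gamma(l\omega_1)e^{\mathrm jl\omega_1t},\qquad c_l=\frac1\kappa\sum_{i=1}^{\kappa}a_ie^{-\mathrm jl\theta_i}.
$$

If the amplitudes are bounded, (3) shows that the terms with $l>q$ contribute $o(|\Gamma(\Omega)|/\Delta)$. The test pattern has $c_1=\dots=c_{q-1}=0$ and $c_q=1$. Therefore

$$
R_n(\Delta)\sim4|\Gamma(\Omega)|/\Delta. \tag{7}
$$

Write $\Gamma(\Omega)=|\Gamma(\Omega)|e^{\mathrm jq\phi}$. It suffices to perturb the test pattern so that $c_q=1+o(1)$ and

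$$
c_l=\gamma_le^{\mathrm jl\phi}\,\frac{|\Gamma(\Omega)|}{\Gamma(l\omega_1)},\qquad1\le l<q .
$$

By (3), these targets are $O(\epsilon)$, where $\epsilon=e^{-\alpha(\Omega)/(4q)}\to0$.

For $n\ge0$, keep the knots fixed. The $c_l$ are then the discrete Fourier transform of the amplitudes. A real $O(\epsilon)$ change of the amplitudes attains the targets and preserves $c_0=0$ and $c_q=1$.

For $n=-1$, the map $(a_i,\theta_i)\mapsto(c_1,\dots,c_{q-1})\in\mathbb C^{q-1}$ has a surjective real differential at the comb. Otherwise, a nonzero real trigonometric polynomial of degree less than $q$ would have $q$ double zeros. The implicit function theorem therefore attains the targets with $O(\epsilon)$ changes of $a_i$ and $\theta_i$, and $c_q=1+O(\epsilon)$.

In this second case the separation may fall to $\Delta(1-O(\epsilon))$. To restore it, perform the construction with $\Delta(1+\alpha(\Omega)^{-2})$ in place of $\Delta$. The margin suffices because $\epsilon$ is exponentially small in $\alpha(\Omega)$. By (3) and (7), the replacement changes $R_{-1}$ by a factor $1+o(1)$.

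In both cases, multiplication by $1+o(1)$ restores $|a_i|\ge1$. ∎

### D. The Sampling Theorem

We now combine the two directions.

**Theorem 2 (Critical contrast threshold).** *Let $g$ be admissible and $A,\Delta>0$.*

1. *For every $n\ge0$, we have $\ \frac14AR_n(\Delta)\le C_n^*\le\frac13AR_n(\Delta)$.*
2. *For Dirac streams, $C_{-1}^*\le\frac12AR_{-1}(\Delta)$. If $g$ is even, then also $C_{-1}^*\ge\frac13AR_{-1}(\Delta)$.*
3. *As $\Delta\to0$, with $g$ fixed and not necessarily even,*

$$
C_n^*\sim\frac{AR_n}{4}\sim\frac A\pi\Big(\frac\Delta\pi\Big)^{n}\Big|\hat g\Big(\frac\pi\Delta\Big)\Big|\quad(n\ge0),\qquad
C_{-1}^*\sim\frac{AR_{-1}}{3}\sim\frac{4A}{3\Delta}\Big|\hat g\Big(\frac{2\pi}\Delta\Big)\Big|.
$$

*Suppose that $C$ does not exceed the lower bound in part 1, or in part 2 with $g$ even. Then each signal in the class with $K\ge1$ knots produces at least $2K+1$ events, and no other signal of degree $n$ with at most $K$ knots produces the same events.*

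*Proof.* *Sufficiency.* Let $x\in\mathcal X_n(A,\Delta)$ have $K\ge1$ knots. Lemmas 1 and 2 and Theorem 1 give

$$
N>K\Big(\frac{AR_n}{C}-2\Big)\quad(n\ge0),\qquad N>2K\Big(\frac{AR^\circ}{C}-2\Big)\quad(n=-1).
$$

Thus $N\ge2K+1$ if $C\le AR_n/4$ in the first case, or $C\le AR^\circ/3$ in the second.

Suppose that $\tilde x\ne x$ has degree $n$, at most $K$ knots, and the same events. Then $g*(x-\tilde x)$ has at least $2K+1$ zeros, and its derivative has at least $2K$. However, $x-\tilde x$ has at most $2K$ knots. This contradicts (F1) for $n=-1$, and (4) for $n\ge0$. Given two distinct members of the class, apply this argument with $x$ the one that has at least as many knots as the other. This proves losslessness.

*Necessity.* By Lemma 2, we may apply Lemma 5 with $y=Ay_n$, $T=g*y$, $s=2$, $\rho=AR_n$ and arbitrarily small $\eta$. For $n\ge0$, take $\kappa=2$ and $\ell=1$, which gives $C_n^*\le\rho/3$. For $n=-1$, take $\kappa=1$ and $\ell=0$, which gives $C_{-1}^*\le\rho/2$.

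*Exact constants.* Apply Lemma 5 to $A$ times the pattern of Lemma 6. Now $s=2q-2$, $\rho=\lambda_q^{-q}AR_n$ and $\eta=o(\rho)$. The condition $\ell s<2\kappa$ holds with $\ell=2$ for $n\ge0$, and with $\ell=1$ for $n=-1$. Taking $C=(\rho+3\eta)/(\ell+2)$ gives

$$
\limsup_{\Delta\to0}\frac{C_n^*}{AR_n}\le\frac{\lambda_q^{-q}}{\ell+2}.
$$

Letting $q\to\infty$ gives the upper limits $1/4$ and $1/3$.

For Dirac streams, it remains to show that $R^\circ\sim R_{-1}$. Put $\Omega=2\pi/\Delta$. By (3), for a suitable phase $\phi'$,

$$
E_\circ=\tfrac4\pi|\hat g(\Omega)|\big(\sin(\Omega t+\phi')+o(1)\big),\qquad
E_\circ'=\tfrac4\pi\Omega|\hat g(\Omega)|\big(\cos(\Omega t+\phi')+o(1)\big).
$$

At a zero of $E_\circ$, the cosine has modulus $1-o(1)$. Hence $R^\circ\sim4|\hat g(\Omega)|/\Delta\sim R_{-1}$. The explicit formulas follow from (7). ∎

As an example, consider piecewise-constant signals and a Gaussian kernel of standard deviation $\sigma$. For $\Delta=2\sigma$, we have $R_0\approx0.371$. Thresholds up to $0.092A$ are then lossless for any number of edges, and thresholds above $0.124A$ are not. As $\Delta/\sigma\to0$,

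$$
C_0^*\sim\frac A\pi\,e^{-\pi^2\sigma^2/(2\Delta^2)}.
$$

Lemma 1 bounds the number of events by $1+\sum|a_k|/C$. For bounded amplitudes, it is thus of order $K$, whatever the duration of the signal.

Strict total positivity cannot be weakened to total positivity. Let $g$ be a finite causal cascade of at least two RC sections, with decay rates $\nu_i$, and let $n\in\{-1,0\}$. Place knots $\Delta$ apart, with amplitudes a large multiple of the coefficients of $\prod_i(1-e^{-\nu_i\Delta}z)$. The response is constant after the last knot, so a small change of the last amplitude alters no event. No threshold is lossless for such a kernel.

## IV. Multichannel Neuromorphic Sampling

Suppose that $Q$ encoders with a common threshold $C$ observe the same $f=g*x$. We call the bank *staggered* if its initial references are congruent modulo $C$ to $r_0+iC/Q$, $i=1,\dots,Q$. Define $C^*_{n,Q}$ as in Definition 2, requiring injectivity for every staggered initial state.

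The single-input multi-output condition in [1, Prop. 2] lets the thresholds grow linearly in $Q$. This cannot hold for all $Q$: when $Q>2K+1$, it admits thresholds larger than the range of $f$. For staggered banks, the gain saturates as follows.

**Theorem 3 (Critical threshold of a staggered bank).** *Let $g$ be admissible. Put $\ell_n=2$ for $n\ge0$ and $\ell_{-1}=1$. Then*

$$
\frac{Q}{Q+\ell_n+1}\le\frac{C^*_{n,Q}}{AR_n(\Delta)}\le\frac{Q}{Q+\ell_n},
$$

*where the lower bound for $n=-1$ assumes that $g$ is even. For fixed $Q$, $n$ and any admissible $g$, the ratio tends to $Q/(Q+\ell_n+1)$ as $\Delta\to0$.*

*Proof.* At any time, the $Q$ references are distinct points of a lattice of step $C/Q$, all at distance less than $C$ from $f$. Their mean $\bar r$ therefore satisfies $|f-\bar r|<C(Q+1)/(2Q)$. It moves by $C/Q$ per event. As in Lemma 1, the total number of events satisfies

$$
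N>QV(f)/C-(Q+1)S .
$$

By Theorem 1 and Lemma 2, $N\ge2K+1$ when $C\le QAR_n/(Q+\ell_n+1)$, with $R^\circ$ in place of $R_n$ for $n=-1$. Different channels fire at different values of $f$, and hence at different times. The uniqueness argument of Theorem 2 now applies.

For the converse, replace the second condition in (6) with

$$
(Q+\ell-1)\frac CQ+2\eta<\rho<(Q+\ell+1)\frac CQ-2\eta .
$$

In the proof of Lemma 5, select $Q+\ell$ consecutive points of the combined lattice. Channel $i$ owns $L_i\ge1$ of them and fires $L_i-1$ times per stroke. The total is again $\ell$ events per stroke, and the rest of that proof is unchanged.

The test pattern with $\ell=\ell_n-1$ gives the upper bound. Lemma 6 with $\ell=\ell_n$, together with $R^\circ\sim R_{-1}$, gives the limit. ∎

## V. Noise and Infinite Streams

In this section, $g$ is Gaussian and $n\in\{-1,0\}$. We rescale time so that $g$ has unit variance. A *bounded stream* has finitely or infinitely many knots that obey (2), with $|a_k|\le B$. For $n=0$, it may include an arbitrary additive constant.

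An event record is represented by a right-continuous staircase $r$, with jumps $\pm C$ on a locally finite set $\{t_m\}$. A stream $x$ with response $f$ is *$\varepsilon$-consistent* with $r$ if

$$
|f(t)-r(t)|\le C+\varepsilon\ \text{ for all }t,\qquad|f(t_m)-r(t_m)|\le\varepsilon\ \text{ for all }m .
$$

This holds when $r$ is generated from $f$ plus a continuous disturbance bounded by $\varepsilon$, whether due to noise or to model mismatch. We assume that

$$
C<AR_0/4\quad(n=0),\qquad C<AR_{-1}/3\quad(n=-1). \tag{8}
$$

### A. Counting Zeros and Events

Differences of streams, and their normalized limits, have the form $\mu=\sum_l\mu_l$, where

$$
\langle\mu_l,\varphi\rangle=c_l\,\varphi(z_l)+d_l\,\varphi[z_l,z_l'],\qquad0\le z_l'-z_l\le\Delta/3,\quad z_{l+1}-z_l'\ge\Delta/3 .
$$

Here $\varphi[z,z']$ is the divided difference, read as $\varphi'(z)$ when $z=z'$. For a difference of streams, this form is obtained by pairing knots that are less than $\Delta/3$ apart.

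Put $\|\mu_l\|=|c_l|+|d_l|$. We call $\mu$ *paired* if it has this form and $\sup_l\|\mu_l\|<\infty$. Let $\operatorname{ord}(\mu,I)$ be the number of support points of $\mu$ in $I$, counting twice those that carry a derivative.

**Lemma 7 (Zeros of infinite Gaussian sums).** *If $\mu\ne0$ is paired, there are bounded intervals $I_i\uparrow\mathbb R$ such that $g*\mu$ has at most $\operatorname{ord}(\mu,I_i)+O(1)$ zeros in $I_i$.*

The proof is in the Appendix.

**Lemma 8 (Rigidity).** *Assume (8). Let the bounded streams $x$ and $\tilde x$ be $0$-consistent with $r$, and let $k(I)$ and $\tilde k(I)$ count their knots in $I$. Let $\mu$ be paired, with $\operatorname{ord}(\mu,I)\le k(I)+\tilde k(I)$ for every interval $I$. If $g*\mu$ has a zero in $[t_m,t_{m+1})$ for every pair of consecutive events, then $\mu=0$.*

*Proof.* For a bounded interval $I$, let $f_I$ be the response to the knots of $x$ in $I$. Separation, bounded amplitudes and Gaussian decay give

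$$
\int_I|f'-f_I'|+\int_{\mathbb R\setminus I}|f_I'|=O(1)
$$

uniformly in $I$. Cut $I$ at the turning points of $f_I$. On each piece, the increments of $r$ and $f$ differ by at most $2C$. By Lemma 2, Theorem 1 and (8), there is an $\eta>0$ such that the number of events in $I$ satisfies

$$
N(I)\ge(2+\eta)\,k(I)-O(1).
$$

The same holds for $\tilde x$. Hence $g*\mu$ has at least $(1+\eta/2)(k(I)+\tilde k(I))-O(1)$ zeros in $I$.

Suppose that $\mu\ne0$. Lemma 7 then shows that the total numbers of knots, $K$ and $\tilde K$, are finite. Repeating the event count on the whole line incurs no boundary error, so

$$
N\ge(1+\eta/2)(K+\tilde K)>K+\tilde K .
$$

Thus $g*\mu$ has at least $K+\tilde K$ zeros. But $(g*\mu)/g$ is a nonzero exponential polynomial with real exponents, of total multiplicity at most $K+\tilde K$. By Rolle's theorem it has at most $K+\tilde K-1$ zeros, a contradiction. ∎

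### B. Uniform Stability

**Theorem 4 (Stable reconstruction).** *Let $g$ be Gaussian, let $n\in\{-1,0\}$, and assume (8). There are $\varepsilon_0>0$ and $M<\infty$, depending only on $g,A,B,\Delta$ and $C$, with the following property. If $0\le\varepsilon\le\varepsilon_0$ and two bounded streams are $\varepsilon$-consistent with the same record, then their knots can be matched bijectively so that*

$$
\sup_k\big(|\tau_k-\tilde\tau_k|+|a_k-\tilde a_k|\big)\le M\varepsilon .
$$

*In particular, noiseless events determine the knots and amplitudes of an infinite bounded stream.*

*Proof.* *Compactness.* Consider triples $(x_i,\tilde x_i,r_i)$ that are $\varepsilon_i$-consistent, with $\varepsilon_i\to0$. For $n=0$, subtract $r_i(0)$ from all three. The responses are uniformly Lipschitz, so the events are uniformly separated for large $i$.

Along a subsequence, the knots, amplitudes and events converge locally, and the responses converge locally uniformly. The limit $(x,\tilde x,r)$ is $0$-consistent. The difference of its two responses vanishes at every event. Lemma 8 therefore applies to $\mu=\mathrm D^{n+1}(x-\tilde x)$, with Rolle's theorem supplying the zeros when $n=0$. Hence the limit streams have the same knots and amplitudes.

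*Matching.* Fix $0<\delta<\Delta/3$. For all sufficiently small $\varepsilon$, every knot of either stream has a knot of the other within $\delta$, with amplitude also within $\delta$. Otherwise, translate the offending knots to the origin and apply the compactness step to reach a contradiction. Separation makes this matching bijective. Its discrepancy

$$
D=\sup_k\big(|\tau_k-\tilde\tau_k|+|a_k-\tilde a_k|\big)
$$

thus tends to zero with $\varepsilon$, uniformly over all triples.

*Linear rate.* If the theorem fails, there are triples with $\varepsilon_i\to0$, $0<D_i\to0$ and $\varepsilon_i/D_i\to0$. Translate a knot with discrepancy at least $D_i/2$ to the origin. Pass to a subsequence along which the triples converge as above and

$$
\mu^{(i)}=D_i^{-1}\,\mathrm D^{n+1}(x_i-\tilde x_i)\ \longrightarrow\ \mu=\sum_k\big(c_k\delta_{\tau_k}+d_k\delta'_{\tau_k}\big).
$$

Here the $\tau_k$ are the knots of the limit $x$, and the coefficients are bounded. At the origin, $|c_k|+|d_k|\ge\min(1,A)/2$, so $\mu\ne0$.

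For $n=-1$, we have $|g*\mu^{(i)}|\le2\varepsilon_i/D_i$ at each event. For $n=0$, the integral of $g*\mu^{(i)}$ between consecutive events has modulus at most $4\varepsilon_i/D_i$. In either case, local uniform convergence shows that $g*\mu$ has a zero in each $[t_m,t_{m+1})$. Lemma 8 with $\tilde x=x$ gives $\mu=0$, a contradiction. ∎

## VI. Conclusions

With a strictly totally positive kernel, one fixed neuromorphic encoder determines all separated splines in $\mathcal X_n(A,\Delta)$, regardless of their number of knots. The same holds for Dirac streams when the kernel is even. The largest threshold that works from every initial state is fixed by a single periodic response, to within a factor of $4/3$ for splines and $3/2$ for Dirac streams, and with an exact constant as $\Delta\to0$. Staggered channels raise it by only a bounded factor. For Gaussian kernels and bounded step signals or Dirac streams, thresholds strictly below the sufficient value also give stability independent of the record length.

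Several questions remain open. The constants in Theorem 4 come from compactness and are not explicit, and its proof uses the Gaussian form of the kernel. For Dirac streams and asymmetric kernels, our lower bound at fixed $\Delta$ is $AR^\circ/3$, and we do not know whether $R^\circ$ can be replaced by $R_{-1}$. It would also be valuable to have an efficient decoder that operates up to the critical threshold.

## Appendix: Proof of Lemma 7

The proof combines a maximal-term argument of Wiman–Valiron type with Laguerre's method of counting zeros through partial sums. The letter $b$ denotes constants that may depend on $\mu$ and $\Delta$, but not on the indices.

Put $\nu=e^{-z^2/2}\mu$ and $\nu_l=e^{-z^2/2}\mu_l$, omitting zero terms. The zeros of $g*\mu$ are those of $F(t)=\langle\nu,e^{tz}\rangle$.

*Step 1: Points at which a few terms dominate.* By the Leibniz rule for divided differences,

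$$
\|\psi\mu_l\|\le(\sup|\psi|+\sup|\psi'|)\,\|\mu_l\|,
$$

with the suprema taken over $[z_l,z_l']$. Set $m_l(t)=\log\|e^{tz}\nu_l\|$ and $m(t)=\max_lm_l(t)$. The maximum exists by Gaussian decay, and

$$
|m_l(t+1)-m_l(t)-z_l|\le b,\qquad m(t)\le t^2/2+b. \tag{9}
$$

For integer $i$, put $s_i=m(i+1)-m(i)$ and $\xi_i=s_i-i$. Call $i$ *good* if $\xi_i\le1$ and $s_i-s_{i-1}\le2$.

There are arbitrarily large good integers. Indeed, the second bound in (9) forces $\xi_i\le1$ for arbitrarily large $i$. If no $i\ge i_0$ were good, then $\xi_i\le1$ would imply $\xi_{i-1}<\xi_i-1$ for all $i\ge i_0$. Descending from arbitrarily large $i$ would give $\xi_{i_0}=-\infty$.

Applying the first bound in (9) on both sides of a good $i$ yields

$$
m_l(i)\le m(i)-|z_l-s_i|+b\qquad\text{for all }l. \tag{10}
$$

*Step 2: Tails of constant sign.* Let $\lambda_i$ be $e^{-m(i)}e^{iz}\nu$, translated by $-s_i$; here $i$ is the real integer index. By (10), its terms have norm at most $be^{-|z|}$ at position $z$. One term has norm $1$ and lies at bounded distance from the origin.

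The terms are separated, so a subsequence of the $\lambda_i$ converges to a nonzero distribution with the same decay. Its Laplace transform is analytic for $|\operatorname{Re}s|<1$ and is not identically zero. Hence there is an $s\in(0,1/2)$ such that $|\langle\lambda_i,e^{sz}\rangle|$ is bounded away from zero along a subsequence.

For almost every $\theta\ge0$,

$$
\langle\lambda_i,e^{sz}(\theta-z)_+\rangle=\theta\,\langle\lambda_i,e^{sz}\rangle-\langle\lambda_i,e^{sz}\min(z,\theta)\rangle .
$$

The last term is bounded uniformly in $i$ and $\theta$. The left side therefore has constant sign for $\theta\ge b$.

Put $v=i+s$, and recall that $s_i\le i+1$. We have found arbitrarily large $v$ for which $\langle\nu,e^{vz}(\tau-z)_+\rangle$ has constant sign on $\tau\ge v+b$. By reflection, there are arbitrarily negative $u$ for which $\langle\nu,e^{uz}(z-\tau)_+\rangle$ has constant sign on $\tau\le u-b$.

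*Step 3: Counting.* For such $u<v$, define

$$
\Psi=\nu*k_+*k_-,\qquad k_+(\tau)=\tau_+e^{-v\tau},\qquad k_-(\tau)=(-\tau)_+e^{-u\tau}.
$$

By Step 2, $\nu*k_+$ has constant sign on $[v+b,\infty)$. So does $\Psi$, because $k_-$ is nonnegative and supported on $(-\infty,0]$. Likewise, $\Psi$ has constant sign on $(-\infty,u-b]$.

We have $(\mathrm D+u)^2(\mathrm D+v)^2\Psi=\nu$. On any interval, each first-order factor removes at most one sign change, by Rolle's theorem. Derivatives of impulses are handled by replacing them with difference quotients and passing to the limit, which cannot create sign changes. Thus

$$
S^-(\Psi)\le\operatorname{ord}\big(\mu,[u-b-1,\,v+b+1]\big)+4\le\operatorname{ord}\big(\mu,(u,v)\big)+O(1).
$$

For $u<t<v$, we have the absolutely convergent integral

$$
\int\Psi(\tau)e^{t\tau}\,\mathrm d\tau=\frac{F(t)}{(t-u)^2(v-t)^2}.
$$

By Descartes' rule for Laplace transforms [11], it has at most $S^-(\Psi)$ zeros in $(u,v)$. Letting $u\to-\infty$ and $v\to\infty$ through the values found in Step 2 proves the lemma. ∎
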